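\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Tr}{\mathrm{Tr}}
\begin{document}

\title{Meshed Grid Design for Consensus: Nearly Logarithmic Hardness, and a Constant Factor for Metric Reactances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under uniform damping, the topology of a power grid affects its $\mathcal H_2$ performance through a weighted sum of effective inverse susceptances. For the consensus objective, this sum is the Kirchhoff index, and a radial grid within a factor two of the best one is easy to construct. This paper determines whether a constant guarantee survives when the line budget allows loops. For general sets of candidate lines it does not, unless $\mathrm P=\mathrm{NP}$. On $N$ buses, approximation within $(\log N)^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon\in(0,1)$, even with unit susceptances and maximum degree four. The answer changes when all pairs of buses are candidates and the reactances obey the triangle inequality. In that case we give a deterministic polynomial-time algorithm that meets any line budget exactly. Its approximation factor is an absolute constant for consensus and ranked consensus, and $O(\log N)$ for arbitrary nonnegative pair weights.
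\end{abstract}

\section{Introduction}
Fluctuating generation and demand keep the phase angles of a power grid in constant motion. How far the angles drift apart depends on which lines are in service. Deka, Nagarajan and Backhaus \cite{deka} posed the resulting design problem: choose $k$ candidate lines that connect $N$ buses and minimize the $\mathcal H_2$ norm of the linearized swing dynamics. Their main examples are the consensus and ranked consensus objectives. For radial grids ($k=N-1$), a shortest path tree is within a factor two of optimal for both. For meshed grids they add lines to this tree greedily, without a guarantee. In their eight-bus experiment, the gap to the optimum rises from almost zero to about $25\%$ once three loops are allowed.

The two ends of the budget range are well understood. At $k=N-1$, consensus is the minimum routing cost tree problem, which has an approximation scheme \cite{wu}. Ranked consensus is its sum-requirement variant \cite{wct}. When $k$ is a large multiple of $N$, the convex relaxation of \cite{gbs} can be rounded almost without loss \cite{nst,lz}. Budgets closer to a tree are studied in \cite{lizhou}, and exact mixed-integer formulations are given in \cite{bhela1,bhela2}. We know of neither a constant guarantee valid at every budget nor a superconstant lower bound for consensus.

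Another line of work adds lines to a fixed network \cite{summers}. That problem is NP-hard \cite{kooij}, greedy selection can be arbitrarily bad for it \cite{balic}, and it has bicriteria algorithms when any missing unit edge may be added \cite{yb1,yb2}. Hardness results are also known for a single effective resistance when the subgraph need not span the buses \cite{clswz}, and for losses in radial networks \cite{wallisch}. In the problem considered here, the spanning tree and the loops must be chosen together.

This paper shows that the existence of a constant guarantee for meshed grids depends on the candidate set. For general candidate sets, consensus is NP-hard to approximate within $(\log N)^{1-\varepsilon}$ (Theorem~\ref{thm:hard}). This holds with unit susceptances, maximum degree four, and at most $N^{\delta}$ loops for any fixed $\delta>0$. The problem is thus harder at intermediate budgets than at either end.

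If all pairs are candidates and the reactances form a metric, consensus and ranked consensus have a constant-factor approximation at every budget. Arbitrary pair weights then have an $O(\log N)$ approximation (Theorem~\ref{thm:metric}). On the same class of inputs, augmenting a shortest path tree can lose a factor $\Omega(N)$, even when the added lines are chosen optimally.

Section~\ref{sec:form} states the model. Section~\ref{sec:prop} collects three properties of the cost. Section~\ref{sec:general} proves the lower bound, and Section~\ref{sec:metric} gives the algorithm. Section~\ref{sec:test} analyzes a test network, and Section~\ref{sec:conc} lists what remains open.

\section{Mathematical Formulation}\label{sec:form}
Let $\mathcal G=(\mathcal V,\mathcal E^{full})$ be a connected simple graph of candidate lines on $N$ buses. Line $e$ has susceptance $b_e>0$ and reactance, or length, $d_e=1/b_e$. All data are rational. For a connected subgraph $H$, let $L_H$ be its susceptance weighted Laplacian and $d_H$ its shortest path distance. Its number of \emph{loops} is
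\[
\beta(H)=|E(H)|-|V(H)|+1 .
\]
The effective inverse susceptance between buses $i$ and $j$ is
\[
R_H(i,j)=(\mathbf e_i-\mathbf e_j)^TL_H^+(\mathbf e_i-\mathbf e_j).
\]
It is the effective resistance when line $e$ is viewed as a resistor $d_e$, and we use the standard facts about such networks. The function $R_H$ is a metric and is at most $d_H$. It equals the least energy of a unit flow. It does not increase when lines are added or buses are identified.

The phase angles obey $M\ddot\theta+\gamma\dot\theta=-L_H\theta+u$, where $M$ is the diagonal inertia matrix and $u$ is unit white noise.

\textbf{Assumption 1}: As in \cite{deka}, all inertias are positive and all buses have the same damping $\gamma>0$.

\subsection{Control Goals}
Let $w_{ij}=w_{ji}\ge0$ and $s_i\ge0$. By \cite{deka}, the steady-state mean of $\sum_{i<j}w_{ij}(\theta_i-\theta_j)^2+\sum_is_i\dot\theta_i^2$ is $(J_w(H)+\sum_is_i/M_i)/(2\gamma)$, where
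\begin{equation}
J_w(H)=\Tr(L_wL_H^+)=\sum_{i<j}w_{ij}R_H(i,j).
\end{equation}
Here $L_w$ is the Laplacian with weights $w$. We take $s=0$. Since $s$ adds only a nonnegative constant, our upper bounds hold for all $s$. Three choices of $w$ are singled out.
\begin{enumerate}
\item \textbf{Consensus}: $w_{ij}=1$. We then write $J$ for $J_w$. This is the Kirchhoff index.
\item \textbf{Ranked consensus}: $w_{ij}=r_i+r_j$, with ranks $r_i>0$.
\item \textbf{Bilinear weights}: $w_{ij}=\mu_i\nu_j+\mu_j\nu_i$, with $\mu,\nu\ge0$. This class contains the first two.
\end{enumerate}

\textbf{Topology Design Problem}: Given $N-1\le k\le|\mathcal E^{full}|$, find a connected spanning subgraph $H$ with $k$ lines that minimizes $J_w(H)$. Such a design has $t=k-N+1$ loops. We write $\OPT$ for the optimal cost.

A design with fewer than $t$ loops can be completed without raising its cost. The candidate set is called \emph{metric} if $\mathcal G$ is complete and the reactances $d_{ij}=d(i,j)$ obey the triangle inequality. An example is reactance proportional to geographic distance.

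\section{Properties of Topology Reconfiguration}\label{sec:prop}
The first lemma bounds the price of exceeding the budget. It is the greedy removal argument of \cite{dhm,ab}, written for graphs.

\begin{lem}\label{lem:prune}
From a connected spanning graph $H$ with $\beta>t$ loops, one can compute a connected spanning subgraph with $t$ loops and cost at most $\frac{\beta+1}{t+1}J_w(H)$.
\end{lem}
\begin{proof}
Let $a_e$ be the incidence vector of line $e$. Put
\[
\ell_e=b_ea_e^TL_H^+a_e,\qquad g_e=b_ea_e^TL_H^+L_wL_H^+a_e\ge0 .
\]
Taking traces gives $\sum_e(1-\ell_e)=\beta$ and $\sum_eg_e=J_w(H)$. We have $\ell_e\le1$, with equality exactly for bridges. By the Sherman--Morrison formula, deleting a non-bridge $e$ raises the cost by $g_e/(1-\ell_e)$. For some non-bridge this is at most $J_w(H)/\beta$. Delete it and repeat. The factors $(\beta+1)/\beta$ telescope.
\end{proof}

For $x\in[0,1]^{\mathcal E^{full}}$ with connected spanning support, define $R_x$ and $J_w(x)$ using the susceptances $x_eb_e$. The next lemma is a deterministic form of proportional volume sampling \cite{nst,dlm}. It bounds the number of loops, so the bound has no additive term in $N$.

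\begin{lem}\label{lem:round}
Given such an $x$ with $\sum_ex_e\le m$, one can compute in polynomial time a connected spanning graph $H$ with $J_w(H)\le2J_w(x)$ and $\beta(H)\le2m$.
\end{lem}
\begin{proof}
Put $J_0=J_w(x)$. If $J_0=0$, then $w=0$ and any spanning tree will do. Otherwise, summing over spanning trees $T$, define
\[
P(z)=\sum_T\prod_{e\in T}z_eb_e,\quad
U(z)=\sum_T\Big(\prod_{e\in T}z_eb_e\Big)\sum_{e\notin T}z_e .
\]
By Kirchhoff's formula, $R_z(i,j)P(z)$ is the total weight of the spanning forests with two components that separate $i$ from $j$. Thus $P$, $U$ and $Q=J_wP$ have nonnegative coefficients and are affine in each variable. The ratio
\[
U(z)/P(z)=\sum_{e=ij}z_e\bigl(1-z_eb_eR_z(i,j)\bigr)
\]
is efficiently computable and is at most $\sum_ez_e$. At the indicator vector of a connected spanning graph, it equals the number of loops.

The function $\Phi=(Q/J_0+U/m)/P$ satisfies $\Phi(x)\le2$. In any one coordinate it has the form $(p_0+p_1z_e)/(q_0+q_1z_e)$, with nonnegative coefficients. If $q_0>0$, it is monotone on $[0,1]$, so one endpoint is no worse than the current value. If $q_0=0$, then $z_e=1$ is no worse. In both cases $P$ stays positive. Fixing the coordinates in turn gives a connected spanning $H$ with $J_w(H)/J_0+\beta(H)/m\le2$.
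\end{proof}

\subsection{Loops and graph distances}
In a grid with few loops, all substantial benefit from parallel paths passes through a small set of buses.

\begin{lem}\label{lem:skel}
Let $H$ be connected with $\beta$ loops, and let $S\subseteq V(H)$ be nonempty.

(a) There is a set $B\supseteq S$ with $|B|\le2|S|+2\beta$ such that, for all $i,j$,
\[
2R_H(i,j)\ge\min\{d_H(i,j),\ d_H(i,B)+d_H(j,B)\}.
\]

(b) If the candidate set is metric, one can compute a connected graph $C\subseteq\mathcal G$ that contains $S$, has at most $4|S|+6\beta$ lines, and satisfies $R_C\le R_H$ on $S\times S$.
\end{lem}
\begin{proof}
Repeatedly delete leaves outside $S$. Let $B$ consist of $S$ and the buses of degree at least three in the remaining graph. The identity $\sum_v(\deg v-2)=2\beta-2$ gives the bound on $|B|$. The remaining lines split into chains, possibly closed, whose ends lie in $B$ and whose interiors avoid $B$. There are $|B|-1+\beta\le2|S|+3\beta$ chains.

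For (a), identify all buses of $B$ in $H$. Every block of the resulting graph is an edge or a cycle. In a cycle, effective resistance is at least half the distance. Both quantities add across blocks in series. Finally, distance in the identified graph is the stated minimum.

For (b), discard the closed chains, which carry no current between buses of $S$. Replace each other chain that has an interior bus by two lines through one of its interior buses. No chain becomes longer. Different chains have disjoint interiors, so no line is used twice.
\end{proof}

\section{Meshed Network Construction over General Candidate Sets}\label{sec:general}

\begin{thm}\label{thm:hard}
Fix $\varepsilon\in(0,1)$ and $\delta\in(0,1/2]$. It is NP-hard to approximate the topology design problem for consensus within $(\log N)^{1-\varepsilon}$. This holds even if all susceptances equal one, $\mathcal G$ has maximum degree four, and $t\le N^\delta$.
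\end{thm}

The reduction joins two large areas by bundles of parallel wires. All bundles have about the same total susceptance, but some consist of a few short wires and others of many long ones. Conflicting bundles cross in planar grids. The crossings are repeated so often that the budget cannot pay for branching at most of them. Where there is no branching, two bundles cannot both pass straight through a crossing, and changing bundles is inefficient because their wires differ so much. The useful bundles therefore form an independent set. Grid crossings, and their combination with distinct capacity classes, have been used before in lower bounds for routing \cite{gkrsy,sv}.

\textbf{Source Problem}: Write $\alpha(\Gamma)$ for the independence number of a graph $\Gamma$. We use two published results.

\emph{(F1)} \cite{trevisan,chan} For every $\eta\in(0,1)$ and every sufficiently large constant $\Delta_0$, the following is NP-hard. Given a graph of maximum degree at most $\Delta_0$ and a threshold $\vartheta$, distinguish $\alpha\ge\Delta_0^{1-\eta}\vartheta$ from $\alpha\le\vartheta$.

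\emph{(F2)} \cite{afwz}, see also \cite[Section 3]{hlw}. Suppose the nontrivial normalized eigenvalues of a regular multigraph have absolute value at most $\lambda$. If a vertex set has density $p>6\lambda$, then the fraction of $q$-vertex walks inside it lies between $(p-2\lambda)^q$ and $(p+2\lambda)^q$. For fixed $\lambda>0$, such multigraphs of constant degree and any size can be built in polynomial time.

The next lemma applies the derandomized graph product of \cite{afwz} to (F1).

\begin{lem}\label{lem:gap}
Fix $\varepsilon\in(0,1)$. Given integers $n,h$ and a nonempty graph $\Gamma$ with at most $n$ vertices, it is NP-hard to distinguish
\[
\alpha(\Gamma)\ge n/h^{\varepsilon}\qquad\text{from}\qquad\alpha(\Gamma)\le n/h .
\]
This holds for instances with $h=\Theta(\log n/\log\log n)$ and maximum degree $h^{O(1)}$.
\end{lem}
\begin{proof}
Take $\eta=\varepsilon/4$ and an instance $\Gamma_0$ of (F1) with $n_0$ vertices, where $n_0$ is large. Since $n_0/(\Delta_0+1)\le\alpha(\Gamma_0)\le n_0$, the instance is trivial unless
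\[
n_0/(\Delta_0+1)\le\vartheta\le n_0\Delta_0^{\eta-1}.
\]
It is therefore hard to distinguish $\alpha(\Gamma_0)\ge p_1n_0$ from $\alpha(\Gamma_0)\le p_0n_0$, where $p_1=\Delta_0^{-\eta}/2$ and $p_0=\Delta_0^{\eta-1}$. Choose $\Delta_0$ so large that $3p_0<1$, $p_0\le p_1$ and $p_1/2\ge(3p_0)^{\varepsilon/2}$.

Put $h=\lfloor\log n_0/\log\log n_0\rfloor$. Let $q=O(\log h)$ be the least integer with $(3p_0)^q\le1/h$. On $V(\Gamma_0)$, build a multigraph as in (F2), with $\lambda<p_0/6$ and constant degree $\Delta_1$. It has $n=n_0\Delta_1^{q-1}$ walks with $q$ vertices.

The vertices of $\Gamma$ are the walks whose vertex sets are independent in $\Gamma_0$. Two walks are adjacent if their union is not independent. The maximum degree is at most $q^2\Delta_0\Delta_1^{q-1}=h^{O(1)}$. Moreover, $\alpha(\Gamma)$ is the largest number of walks inside an independent set of $\Gamma_0$.

In the first case, (F2) gives
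\[
\alpha(\Gamma)/n\ge(p_1/2)^q\ge(3p_0/h)^{\varepsilon/2}\ge h^{-\varepsilon}.
\]
In the second case, each independent set lies in a set of density between $p_0$ and $2p_0$. Hence $\alpha(\Gamma)/n\le(3p_0)^q\le1/h$. An empty $\Gamma$ can occur only in the second case and is decided directly.
\end{proof}

\textbf{Construction of the Grid}: Let $\Delta\ge1$ bound the degrees of $\Gamma$, with $\Delta=h^{O(1)}$, and write $\alpha=\alpha(\Gamma)$. Set
\begin{gather*}
\chi=2\Delta h,\qquad K=4\chi^2h,\qquad A=nK^h,\\
W=|V(\Gamma)|\sum_{l=1}^hK^l,\qquad Z=4W,\qquad\Lambda=Z\chi A .
\end{gather*}
For each $v\in V(\Gamma)$ and each \emph{level} $l\in\{1,\dots,h\}$, create a \emph{bundle} $(v,l)$ of $K^l$ numbered paths, called \emph{wires}. There are $W$ wires in total.

Bundles $(v,l)$ and $(v',l')$ \emph{conflict} if $vv'\in E(\Gamma)$ and $l\ne l'$. Each bundle has fewer than $\Delta h$ conflicts. Greedy edge coloring therefore divides the conflicts into $\chi$ matchings, some possibly empty.

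Every wire runs through $Z$ consecutive \emph{rounds}, and each round consists of $\chi$ consecutive \emph{slots}. Within one slot, a wire of level $l$ consists of a \emph{span}, a \emph{junction} and a second span. Each span is a path of $AK^l$ lines. The buses at the ends of slots are called \emph{ports}. In slot $c$ of every round, the junctions are determined by matching $c$:
\begin{itemize}
\item In an unmatched bundle, each junction is a single line.
\item Suppose bundles of levels $l$ and $l'$ are matched. Create a new $K^l\times K^{l'}$ rectangular grid graph. The junction of wire $p$ of the first bundle runs along row $p$. The junction of wire $p'$ of the second runs along column $p'$. Each junction has one more line at either end, joining it to its spans. All rows run left to right, and all columns run top to bottom. We call this grid a \emph{crossing}.
\end{itemize}
Wires meet only in crossings. A junction has at most $K^h+1\le AK^l$ lines, so a wire of level $l$ has at most $3\Lambda K^l$ lines.

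Let $N_0$ be the total number of lines on wires, and let $D$ be the least integer with $2^D\ge N_0^{1/\delta}$. Add two complete binary trees $T_1,T_2$ of depth $D$, each with $Y=2^{D+1}-1$ buses. The wires start at distinct leaves of $T_1$ and end at distinct leaves of $T_2$. Give every line susceptance one, and set $t=W-1$.

The resulting graph $\mathcal G$ is simple and connected and has maximum degree four. Every port has degree two. The budget is feasible, because $W$ lines join $T_1$ to the connected graph $\mathcal G-T_1$. We also have
\[
N_0^2\le Y,\qquad N\le2Y+N_0\le3Y,\qquad t\le N_0\le N^\delta .
\]
Since $K=h^{O(1)}$, we have $K^h=n^{O(1)}$, and the construction has polynomial size. Finally, $N_0\le A^{O(1)}$, so $D=O(\log A)$. For large $n$ it follows that
\begin{equation}\label{eq:depth}
4D+1\le A\le\Lambda/(h\alpha),
\end{equation}
where the second inequality uses $W\ge h\alpha$.

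\begin{lem}\label{lem:yes}
$\OPT\le18Y^2\Lambda/(h\alpha)$.
\end{lem}
\begin{proof}
Let $I$ be a maximum independent set of $\Gamma$. Take both trees and all wires of the $h\alpha$ bundles $(v,l)$ with $v\in I$. These wires are disjoint, so the subgraph has at most $W-1=t$ loops. Extend it to a feasible design $H$.

The reciprocal lengths of the wires in one bundle sum to at least $1/(3\Lambda)$. Send a unit flow between the two roots, dividing it among the chosen wires in proportion to reciprocal length. Its energy is at most $3\Lambda/(h\alpha)$ on the wires and at most one in each layer of each tree. Hence any two tree buses have
\[
R_H\le\varrho:=4D+3\Lambda/(h\alpha).
\]
There are at most $N_0$ other buses, and each is within distance $N_0$ of a tree bus in $H$. By the triangle inequality,
\[
J(H)\le N^2\varrho/2+NN_0^2\le\tfrac92Y^2(\varrho+1).
\]
By \eqref{eq:depth}, $\varrho+1\le4\Lambda/(h\alpha)$.
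\end{proof}

\begin{lem}\label{lem:no}
$\OPT\ge Y^2\Lambda/(2n+h\alpha)$.
\end{lem}
\begin{proof}
Fix a feasible design $H$ and buses $i\in T_1$, $j\in T_2$. It suffices to prove $R_H(i,j)\ge\Lambda/(2n+h\alpha)$.

\emph{Rounds without branching.} Repeatedly delete leaves other than $i$ and $j$, obtaining $H'$. This changes neither $R(i,j)$ nor the number of loops. Since $\sum_v(\deg_{H'}v-2)=2t-2$, at most $2t$ buses have degree three or more in $H'$. None of them is a port.

Call a round \emph{clean} if it contains none of these buses and neither $i$ nor $j$. At least $Z-2t-2=Z/2$ rounds are clean. Inside a clean round, the lines of $H'$ form vertex-disjoint paths whose ends are ports on the two boundaries of the round. Call such a path \emph{through} if it joins the two boundaries.

At each round boundary, identify all ports. Also contract each of $T_1,T_2$. This does not increase $R(i,j)$, and the rounds are now in series. A clean round has effective susceptance $\sum_P1/|P|$, where $P$ ranges over its through paths and $|P|$ counts lines. We will show that
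\begin{equation}\label{eq:round}
\sum_P\frac1{|P|}\le\frac{2n+h\alpha}{2\chi A}.
\end{equation}
Adding the reciprocals over $Z/2$ clean rounds then proves the lemma.

A through path that uses part of a span uses all of it. Call the path \emph{straight} if all its spans belong to one bundle, and \emph{switching} otherwise. Either kind may move arbitrarily inside crossings and may travel backwards.

\emph{Switching paths.} Let $l$ be the highest level of a span on a switching path $P$. Then $|P|\ge AK^l$. A path can change bundles only at a crossing, and the two bundles there have different levels. Hence $P$ passes, in one direction or the other, between a span of level $l$ and a span of lower level at some crossing.

The round has at most $n\chi$ crossings whose higher level is $l$. Each adjoins at most $2K^{l-1}$ spans of its lower bundle. Since the paths are disjoint, at most $2n\chi K^{l-1}$ switching paths have highest level $l$. Switching paths therefore contribute at most
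\begin{equation}\label{eq:switch}
\sum_{l=1}^h\frac{2n\chi K^{l-1}}{AK^l}=\frac{2n\chi h}{AK}=\frac n{2\chi A}.
\end{equation}

\emph{Straight paths.} Orient a through path away from the boundary nearer $T_1$, and fix a slot of the round. Consider its first visit to an exit port of that slot and its last earlier visit to an entry port. The subpath between these visits lies inside the slot. It uses one span before the junctions and one after them.

A straight path of level $l$ thus has at least $2\chi AK^l$ lines. A bundle of level $l$ has only $K^l$ ports on each boundary, so its straight paths contribute at most $1/(2\chi A)$ in total.

Two conflicting bundles cannot both have a straight path. If they did, apply the preceding observation to the slot in which they cross. One path would join the left and right sides of the rectangular grid, and the other would join its top and bottom. By planarity they would share a bus.

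Now consider the vertices $v$ of $\Gamma$ whose bundles have straight paths at two or more levels. They form an independent set: for two adjacent such vertices we could choose different levels and obtain a conflict. These vertices account for at most $h\alpha$ bundles with straight paths. All other vertices account for at most $n$. Straight paths therefore contribute at most $(n+h\alpha)/(2\chi A)$. Together with \eqref{eq:switch}, this proves \eqref{eq:round}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:gap} with $\varepsilon/2$. In its two cases, Lemmas~\ref{lem:yes} and~\ref{lem:no} give, respectively,
\[
\OPT\le\frac{18Y^2\Lambda}{nh^{1-\varepsilon/2}}
\qquad\text{and}\qquad
\OPT\ge\frac{Y^2\Lambda}{3n}.
\]
The ratio of these thresholds is $h^{1-\varepsilon/2}/54$. As $h=\Theta(\log N/\log\log N)$, it exceeds $(\log N)^{1-\varepsilon}$ for large $N$.
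\end{proof}

Equal ranks give the same lower bound for ranked consensus.

The bound also persists on complete candidate graphs if the triangle inequality is not required. To see this, add every missing line with susceptance $N^{-6}$. A design whose unit lines do not connect the buses costs at least $N^4$, while the old optimum is at most $N^3$. If its unit lines form a connected spanning graph $H_1$, then $L_H\preceq2L_{H_1}$. The optimum therefore changes by at most a factor two.

\section{Meshed Network Construction over Metric Candidate Sets}\label{sec:metric}

\begin{thm}\label{thm:metric}
Suppose the candidate set is metric. For every feasible budget $k$, a deterministic polynomial-time algorithm returns a connected design with exactly $k$ lines whose cost is

(a) $O(1)\cdot\OPT$ for bilinear weights, including consensus and ranked consensus;

(b) $O(\log N)\cdot\OPT$ for arbitrary nonnegative weights.

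\noindent The implied constants are absolute.
\end{thm}

Put $\tau=t+1$. We select $O(\tau)$ hubs and join them by a meshed core with $O(\tau)$ lines. A spanning tree gives the other buses access to the hubs. Lemma~\ref{lem:prune} then restores the budget. Clustering was used for the related augmentation problem in \cite{yb1}.

Part (b) needs one more published result.

\emph{(F3)} \cite{frt,gupta} Given a metric on at most $N$ points and nonnegative pair weights $v_{ij}$, one can deterministically compute in polynomial time a spanning tree $T$ on those points, with edge lengths $d$, such that
\[
\sum v_{ij}d_T(i,j)\le\sigma_N\sum v_{ij}d_{ij},\qquad1\le\sigma_N=O(\log N).
\]

We treat both parts together. In case (a), set $\sigma=1$ and $c_{ij}=\infty$. In case (b), set $\sigma=\sigma_N$ and $c_{ij}=d_{ij}$. For nonempty $S\subseteq\mathcal V$, define
\[
f(S)=\sum_i\sum_{j\ne i}w_{ij}\min\{d(i,S),c_{ij}\}.
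\]
Let $H^*$ be an optimal design, and write $R^*=R_{H^*}$. We assume $w\neq0$. In case (a), we scale $w$ so that $\sum\mu_i=\sum\nu_i=1$. Then $\OPT=\sum_{i,j}\mu_i\nu_jR^*(i,j)$.

\begin{lem}\label{lem:hubs}
One can compute a nonempty set $S$ with $|S|\le4\tau$ and $f(S)\le24\,\OPT$.
\end{lem}
\begin{proof}
We first show that some set $B$ has $|B|\le2\tau$ and $f(B)\le6\,\OPT$. Apply Lemma~\ref{lem:skel}(a) to $H^*$ and a single bus $o$. This gives $|B|\le2\tau$. Note that $d\le d_{H^*}$.

In case (b), take any $o$. The pair $\{i,j\}$ contributes at most
\[
2w_{ij}\min\{d_{ij},d(i,B)+d(j,B)\}\le4w_{ij}R^*(i,j)
\]
to $f(B)$, so $f(B)\le4\,\OPT$.

In case (a), the triangle inequality through a bus drawn from $\mu$ gives $\sum_{i,o}\nu_i\nu_oR^*(i,o)\le2\,\OPT$. By averaging over $o$ with weights $\nu$, we can choose $o$ with
\[
\sum_i(\mu_i+\nu_i)R^*(i,o)\le3\,\OPT .
\]
As $o\in B$, we have $d(i,B)\le2R^*(i,o)$. Also $\sum_{j\ne i}w_{ij}\le\mu_i+\nu_i$. Hence $f(B)\le6\,\OPT$.

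To compute $S$, we use the filtering method of Lin and Vitter \cite{lv}. Minimize
\[
\sum_i\sum_{j\ne i}w_{ij}\sum_vz_{iv}\min\{d_{iv},c_{ij}\}
\]
subject to $\sum_vz_{iv}=1$, $0\le z_{iv}\le y_v$ and $\sum_vy_v\le2\tau$. The value of this linear program is at most $f(B)$.

Let $\rho_i$ be the least radius for which the closed ball around $i$ has $z_{i\cdot}$-mass at least $1/2$. This ball has $y$-mass at least $1/2$. At least half of the $z_{i\cdot}$-mass lies at distance $\rho_i$ or more, so
\[
\min\{\rho_i,c_{ij}\}\le2\sum_vz_{iv}\min\{d_{iv},c_{ij}\}.
\]
Scan the balls by increasing radius, keeping each one that is disjoint from those already kept. Let $S$ be the set of their centers. Then $|S|\le4\tau$, and $d(i,S)\le2\rho_i$ for all $i$. Thus $f(S)\le4f(B)$.
\end{proof}

\textbf{Reformulation}: Let $\pi(i)$ be a nearest hub to $i$, and put $\delta_i=d(i,\pi(i))$. Call a pair $\{i,j\}$ \emph{remote} if $\delta_i,\delta_j<c_{ij}$, and \emph{local} otherwise. In case (a) all pairs are remote. We define two new sets of weights.
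\begin{itemize}
\item \emph{Access weights} $w^{acc}$. A local pair contributes $w_{ij}$ to $\{i,j\}$. A remote pair contributes $w_{ij}$ to each of $\{i,\pi(i)\}$ and $\{j,\pi(j)\}$.
\item \emph{Hub weights} $\bar w$. A remote pair contributes $w_{ij}$ to $\{\pi(i),\pi(j)\}$.
\end{itemize}
Contributions with equal endpoints are ignored. By the definition of $f$, we have $\sum_{i<j}w^{acc}_{ij}d_{ij}\le f(S)$.

In case (a), let $T$ be any spanning tree containing the lines $\{i,\pi(i)\}$ for $i\notin S$. In case (b), obtain $T$ from (F3) with weights $w^{acc}$. In both cases,
\begin{equation}\label{eq:access}
J_{w^{acc}}(T)\le\sigma f(S)\le24\sigma\,\OPT .
\end{equation}

The hubs were chosen without knowledge of $H^*$ and may be poorly connected in it. The next lemma shows that a small, good core exists nonetheless.

\begin{lem}\label{lem:core}
There is a connected graph $C'\subseteq\mathcal G$ containing $S$, with at most $70\tau$ lines, such that $J_{\bar w}(C')\le29\sigma\,\OPT$.
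\end{lem}
\begin{proof}
It suffices to add at most $8\tau$ lines to $H^*$ so that the resulting graph $H'$ satisfies the cost bound. Then $\beta(H')\le9\tau$, and Lemma~\ref{lem:skel}(b) gives $C'$ with at most $16\tau+54\tau$ lines.

\emph{Case (a).} For each hub $p$, draw two buses $X_p,X'_p$ from $\pi^{-1}(p)$, with probabilities proportional to $\mu$ and $\nu$ respectively. Make all draws independently, and skip a draw if its total mass is zero. Join $p$ to each drawn bus, unless they coincide or are already adjacent. This adds at most $8\tau$ lines.

For distinct hubs $p,p'$ for which the draws were made,
\[
R_{H'}(p,p')\le\delta_{X_p}+R^*(X_p,X'_{p'})+\delta_{X'_{p'}} .
\]
Multiply by $\mu(\pi^{-1}(p))\,\nu(\pi^{-1}(p'))$, sum over ordered pairs, and take expectations. This gives
\[
\mathbb E\,J_{\bar w}(H')\le\sum_{i\ne j}\mu_i\nu_j\bigl(\delta_i+R^*(i,j)+\delta_j\bigr).
\]
The right side is $f(S)+\OPT\le25\,\OPT$, so some outcome meets the bound.

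\emph{Case (b).} Take $B$ from the proof of Lemma~\ref{lem:hubs}. Let $\kappa(i)\in B$ be nearest to $i$ under $d_{H^*}$. By Lemma~\ref{lem:skel}(a), every remote pair satisfies at least one of the following conditions. Choose one for each pair.
\begin{itemize}
\item $d_{ij}\le2R^*(i,j)$. Place weight $w_{ij}$ on $\{\pi(i),\pi(j)\}$.
\item $d_{H^*}(i,B)+d_{H^*}(j,B)\le2R^*(i,j)$. Place weight $w_{ij}$ on each of $\{\pi(i),\kappa(i)\}$ and $\{\pi(j),\kappa(j)\}$. In this case $R^*(\kappa(i),\kappa(j))\le3R^*(i,j)$.
\end{itemize}
Either way, the pairs receiving weight have total length at most $\delta_i+\delta_j+2R^*(i,j)$. The total weighted length is therefore at most $f(S)+2\,\OPT\le26\,\OPT$.

Apply (F3) to these weights on $S\cup B$, and add the resulting tree to $H^*$. It has fewer than $6\tau$ lines. The triangle inequality for $R_{H'}$ gives $J_{\bar w}(H')\le(26\sigma+3)\OPT$.
\end{proof}

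\textbf{Algorithm for Meshed Network}: To find a core, consider the convex program \cite{gbs}
\begin{equation}\label{eq:cp}
\min\Bigl\{J_{\bar w}(x):\ N^{-2}\le x_e\le1,\ \sum_ex_e\le71\tau\Bigr\}.
\end{equation}
The variables range over all candidate lines. Buses other than hubs must remain available, since they supply parallel routes between hubs.

\begin{algorithm}[h]
\caption{Meshed Grid Construction on a Metric}
\textbf{Input:} Metric reactances $d$, weights $w$, budget $k$\\
\textbf{Output:} Connected design with $k$ lines
\begin{algorithmic}[1]
\State Compute the hubs $S$ by Lemma~\ref{lem:hubs}.
\State Form $w^{acc}$, $\bar w$ and the access tree $T$.
\State Solve \eqref{eq:cp} within a factor two, obtaining $x$.
\State Round $x$ by Lemma~\ref{lem:round}, with weights $\bar w$, obtaining $H_0$.
\State Apply Lemma~\ref{lem:skel}(b) to $H_0$ and $S$, obtaining $C$.
\State Bring $T\cup C$ to exactly $k$ lines, using Lemma~\ref{lem:prune} with weights $w$ or adding arbitrary lines.
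\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Set $x_e=1$ on the graph $C'$ of Lemma~\ref{lem:core} and $x_e=N^{-2}$ elsewhere. This point is feasible for \eqref{eq:cp}, so the optimum is at most $29\sigma\,\OPT$. Steps 3 and 4 therefore give
\[
J_{\bar w}(H_0)\le116\sigma\,\OPT,\qquad\beta(H_0)\le142\tau .
\]
The core $C$ has no larger $\bar w$-cost and has at most $16\tau+852\tau=868\tau$ lines.

In $T\cup C$, a local pair has $R(i,j)\le d_T(i,j)$. A remote pair has
\[
R(i,j)\le d_T(i,\pi(i))+R_C(\pi(i),\pi(j))+d_T(\pi(j),j).
\]
Summing with weights $w$ and using \eqref{eq:access}, we obtain
\[
J_w(T\cup C)\le J_{w^{acc}}(T)+J_{\bar w}(C)\le140\sigma\,\OPT .
\]
As $T$ is a spanning tree, $\beta(T\cup C)\le868\tau$. Step 6 multiplies the cost by at most $(868\tau+1)/\tau\le869$. The final cost is $O(\sigma)\cdot\OPT$.
\end{proof}

\textbf{Computational Complexity}: Step 3 is trivial if $\bar w=0$. Otherwise, on the feasible region of \eqref{eq:cp}, the objective, its reciprocal and its gradient are at most exponential in a polynomial of the input length. The objective and gradient can be evaluated exactly, so the ellipsoid method achieves a factor two in polynomial time. The other steps use one linear program, at most one call to (F3), and polynomially many rational matrix operations.

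\section{A Test Network}\label{sec:test}
The guarantee of Theorem~\ref{thm:metric} cannot be obtained by augmenting a shortest path tree, as in \cite{deka}. Take two areas of $n$ buses each, with $n$ divisible by four. Lines inside an area have reactance $1/n$, and lines between areas have reactance one. This candidate set is metric. Use consensus weights and $t=n/4$.

Every shortest path tree is a star. After any $t$ lines are added, at least $n-2t=n/2$ buses in the area opposite the root are still leaves on lines of reactance one. Each has $R\ge1$ to all $n$ buses of the root's area. The cost is therefore at least $n^2/2$.

Instead, build a star in each area and join the areas by $t+1$ disjoint lines. Pairs within an area have $R\le2/n$. Dividing a unit flow equally among the joining lines shows that the other pairs have
\[
R\le4/n+1/(t+1)\le8/n .
\]
The cost is at most $10n$. Thus even optimal augmentation of the best shortest path tree loses a factor of at least $n/20=N/40$.

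\section{Conclusions and Future Work}\label{sec:conc}
Unless $\mathrm P=\mathrm{NP}$, the constant guarantee for radial consensus design does not extend to meshed grids over general candidate sets. It does extend, at every budget, when all pairs are candidates and the reactances are metric. The constant proved here is large, about $10^5$, and has not been optimized.

The exact approximability over general candidate sets remains open. For consensus, Lemma~\ref{lem:prune} shows that a good tree achieves a factor $O(t+1)$. Rounding the usual convex relaxation and then pruning achieves $O(k/(t+1))$. The better of these standard bounds is $O(\sqrt N)$, far above Theorem~\ref{thm:hard}. We do not know whether a polylogarithmic factor is attainable. Our construction is not planar, so a constant factor also remains possible for planar candidate sets.

\begin{thebibliography}{99}
\bibitem{deka} D.~Deka, H.~Nagarajan and S.~Backhaus, ``Optimal topology design for disturbance minimization in power grids,'' arXiv:1703.00558, 2017.
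\bibitem{wu} B.~Y.~Wu, G.~Lancia, V.~Bafna, K.-M.~Chao, R.~Ravi and C.~Y.~Tang, ``A polynomial-time approximation scheme for minimum routing cost spanning trees,'' \emph{SIAM J. Comput.}, vol.~29, 1999.
\bibitem{wct} B.~Y.~Wu, K.-M.~Chao and C.~Y.~Tang, ``Approximation algorithms for some optimum communication spanning tree problems,'' \emph{Discrete Appl. Math.}, vol.~102, 2000.
\bibitem{gbs} A.~Ghosh, S.~Boyd and A.~Saberi, ``Minimizing effective resistance of a graph,'' \emph{SIAM Review}, vol.~50, 2008.
\bibitem{nst} A.~Nikolov, M.~Singh and U.~Tantipongpipat, ``Proportional volume sampling and approximation algorithms for A-optimal design,'' \emph{Math. Oper. Res.}, vol.~47, 2022.
\bibitem{lz} L.~C.~Lau and H.~Zhou, ``A spectral approach to network design,'' arXiv:2003.07810, 2020.
\bibitem{lizhou} Li and Zhou, ``Approximating total effective resistance minimization with small budget,'' 2025--2026, as cited in \cite{balic}.
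\bibitem{bhela1} S.~Bhela, D.~Deka, H.~Nagarajan and V.~Kekatos, ``Designing power grid topologies for minimizing network disturbances: An exact MILP formulation,'' arXiv:1903.08354, 2019.
\bibitem{bhela2} S.~Bhela, H.~Nagarajan, D.~Deka and V.~Kekatos, ``Efficient topology design algorithms for power grid stability,'' arXiv:2103.05194, 2021.
\bibitem{summers} T.~Summers, I.~Shames, J.~Lygeros and F.~D\"orfler, ``Topology design for optimal network coherence,'' arXiv:1411.4884, 2014.
\bibitem{kooij} R.~E.~Kooij and M.~A.~Achterberg, ``Minimizing the effective graph resistance by adding links is NP-hard,'' arXiv:2302.12628, 2023.
\bibitem{balic} N.~Balic, ``Unbounded cost-ratio gaps and cost-gain separation for greedy Kirchhoff-index edge augmentation,'' arXiv:2612.14559, 2026.
\bibitem{yb1} P.~Yalamanchili and A.~Bhaskara, ``Clustering-based edge augmentation for minimizing the Kirchhoff index,'' 2026.
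\bibitem{yb2} P.~Yalamanchili and A.~Bhaskara, ``Graph augmentation for minimizing effective resistances using column subset selection,'' arXiv:2612.12105, 2026.
\bibitem{clswz} P.~H.~Chan, L.~C.~Lau, A.~Schild, S.~C.-w.~Wong and H.~Zhou, ``Network design for $s$-$t$ effective resistance,'' arXiv:1904.03219, 2019.
\bibitem{wallisch} C.~Wallisch, A.~Benigni, C.~Hartmann and L.~Kellerhals, ``Approximability of electrical distribution network reconfiguration for general graphs,'' arXiv:2607.07600, 2026.
\bibitem{dhm} F.~R.~de Hoog and R.~M.~M.~Mattheij, ``Subset selection for matrices,'' \emph{Linear Algebra Appl.}, vol.~422, 2007.
\bibitem{ab} H.~Avron and C.~Boutsidis, ``Faster subset selection for matrices and applications,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~34, 2013.
\bibitem{dlm} M.~Derezi\'nski, F.~Liang and M.~W.~Mahoney, ``Bayesian experimental design using regularized determinantal point processes,'' in \emph{AISTATS}, 2020.
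\bibitem{gkrsy} V.~Guruswami, S.~Khanna, R.~Rajaraman, B.~Shepherd and M.~Yannakakis, ``Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems,'' \emph{J. Comput. Syst. Sci.}, vol.~67, 2003.
\bibitem{sv} F.~B.~Shepherd and A.~Vetta, ``The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems,'' \emph{Theory of Computing}, vol.~13, 2017.
\bibitem{trevisan} L.~Trevisan, ``Non-approximability results for optimization problems on bounded degree instances,'' in \emph{STOC}, 2001.
\bibitem{chan} S.~O.~Chan, ``Approximation resistance from pairwise-independent subgroups,'' \emph{J. ACM}, vol.~63, 2016.
\bibitem{afwz} N.~Alon, U.~Feige, A.~Wigderson and D.~Zuckerman, ``Derandomized graph products,'' \emph{Comput. Complexity}, vol.~5, 1995.
\bibitem{hlw} S.~Hoory, N.~Linial and A.~Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, 2006.
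\bibitem{frt} J.~Fakcharoenphol, S.~Rao and K.~Talwar, ``A tight bound on approximating arbitrary metrics by tree metrics,'' \emph{J. Comput. Syst. Sci.}, vol.~69, 2004.
\bibitem{gupta} A.~Gupta, ``Steiner points in tree metrics don't (really) help,'' in \emph{SODA}, 2001.
\bibitem{lv} J.-H.~Lin and J.~S.~Vitter, ``Approximation algorithms for geometric median problems,'' \emph{Inform. Process. Lett.}, vol.~44, 1992.
\end{thebibliography}
\end{document}
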